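# Optimal One-Pass Approximation for Instance-level Constrained $k$-Center Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained $k$-center with must-link sets and disjoint cannot-link sets has the same best approximation ratio as ordinary $k$-center, namely 2. The known algorithms reach this ratio by returning to constraints they have already satisfied. We ask how much is lost if each constraint set is seen only once, and show that the optimal ratio doubles. We first give a deterministic one-pass $(4+\epsilon)$-approximation that runs in polynomial time and stores $O(k^2\epsilon^{-1}\log\Delta)$ points, where $\Delta$ is the aspect ratio. We then prove that every one-pass algorithm with ratio below 4 needs $2^{\Omega(k)}$ bits, even with randomization, unlimited time and $1.001k$ centers. The exponent is tight up to a logarithmic factor, since memory $2^{O(k\log k)}$ already gives ratio $2+\epsilon$. Lastly, ratio 2 is lost even for disjoint cannot-link pairs, where any ratio below 3 needs memory nearly linear in the stream length.

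## I. Introduction

The $k$-center problem asks for $k$ data points that minimize the largest distance from a point to its center. Its best polynomial-time ratio is 2 unless $\mathcal P=\mathcal{NP}$ [1], [2]. Essentially the same ratio is achievable in one pass with small memory [3], [4], because a point close to an existing center can be forgotten.

Background knowledge is commonly added through must-link (ML) and cannot-link (CL) constraints [5]. Guo, Jia, Liao, Lu and Xue [6] showed that ML sets and disjoint CL sets leave the ratio at 2. Their algorithm repeatedly exchanges some centers for a larger subset of a CL set, using a structure called a *reverse dominating set* (RDS). An exchange may invalidate a CL set that was satisfied earlier, so the algorithm scans all CL sets up to $k+1$ times.

This suggests a question: *can a satisfied CL set be forgotten, as a covered point can?* Streaming appears in [6] as a general direction for future work. To our knowledge, whether the ratio 2 can survive in that model has not been examined. We show that it cannot, and determine the ratio that replaces it.

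### A. Problem Formulation

Let $P$ be a set of $n$ points in a metric space with distance $d$. The input partitions $P$ into CL sets of size at most $k$, where an unconstrained point is a CL set of size one. An assignment $\phi:P\to C$ to a center set $C\subseteq P$ is feasible if it is injective on every CL set. The *cost* of $C$ is the minimum of $\max_{p}d(p,\phi(p))$ over feasible assignments, and $r^*$ is the minimum cost with $|C|\le k$. ML sets are added in Sec. IV.

The CL sets arrive one at a time. A *one-pass algorithm* may inspect the current set in full, and its *memory* is what it retains between sets. At the end it outputs $C\subseteq P$. Given $C$, the assignment of any CL set is found by bipartite matching, independently of the other sets.

Our algorithms need only distances between points they hold. Our lower bounds count bits and allow the algorithm to know the whole ambient metric space in advance.

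### B. Challenge

Suppose a point $x$ is discarded because it is within $2r^*$ of a center $c$. A later exchange may replace $c$ by points at distance $2r^*$ from $c$, and hence possibly $4r^*$ from $x$. Further exchanges may move the centers further away. An algorithm must stop this drift without remembering $x$.

A lower bound must handle the opposite strategy as well. An algorithm may keep its old centers and add new ones, but it must then guess which point of a CL set lies in a new optimal cluster. Our construction makes both strategies fail on the same input distribution.

### C. Other Related Work

**Constrained $k$-center.** Feasibility is $\mathcal{NP}$-complete for arbitrary CL constraints [7]. For disjoint CL sets, the closest work is the RDS algorithm [6], followed by a local-search approach [8]. Both keep the entire input. The disjoint case is also called chromatic clustering [9]. Goyal and Jaiswal [10] gave an offline 2-approximation for it in time $k^{O(k)}n^{O(1)}$, allowing repeated centers. Goyal, Jaiswal and Kumar [11] showed that producing a feasible partition needs $\Omega(n)$ memory when points of different CL sets are interleaved. In our model each CL set arrives whole, so that obstacle is absent.

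**Streaming $k$-center.** Guha [3] and McCutchen and Khuller [4] obtained ratio $2+\epsilon$ without constraints. One-pass algorithms are also known for matroid center [12] and fair $k$-center [13], which restrict the choice of centers rather than the assignment. In sliding windows, where points expire, ratios below 4 need polynomial space [14]. No point expires in our model. We know of no earlier one-pass approximation guarantee for CL-constrained $k$-center.

### D. Results and Contribution

- We give a one-pass $(4+\epsilon)$-approximation for ML/CL $k$-center that stores $O(k^2\epsilon^{-1}\log\Delta)$ points (Thms. 1 and 5).
- We prove that any ratio below 4 needs $2^{\Omega(k)}$ bits, even without ML sets (Thm. 3). Thus 4 is the exact threshold for memory polynomial in $k$, $\log n$ and $\log\Delta$. This is the main result.
- We recover ratio $2+\epsilon$ with $2^{O(k\log k)}\epsilon^{-1}\log\Delta$ stored points (Thms. 2 and 5). Hence all fixed ratios strictly between 2 and 4 have the same memory exponent, up to a factor $O(\log k)$.
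- For CL sets of size at most two, we prove that any ratio below 3 needs $2^{\Omega(\sqrt k)}$ bits (Thm. 4).

## II. One-Pass Algorithm for CL-Constrained $k$-Center

In this section the algorithm is given a threshold $r$, which may be thought of as $r^*$. Sec. IV removes this assumption.

### A. Archived Center Sets and the Algorithm

For point sets $Y$ and $C$, write $Y\to_\eta C$ if some injection from $Y$ to $C$ moves each point by at most $\eta$. Composing injections shows that

$$Y\to_\eta D\ \text{ and }\ D\to_{\eta'}C\quad\text{imply}\quad Y\to_{\eta+\eta'}C.\tag{1}$$

**Definition 1** ([6]). For $Y'\subseteq Y$, let $N(Y')$ be the set of points of $C$ within $2r$ of some point of $Y'$. The pair $(Y',N(Y'))$ is an *RDS* if $|Y'|>|N(Y')|$. It is *maximum* if it maximizes $|Y'|-|N(Y')|$.

By Hall's theorem, an RDS exists exactly when $Y\not\to_{2r}C$. In that case a maximum RDS can be read off a maximum matching [6], and we put
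$$\mathrm{Swap}(C,Y)=(C\setminus N(Y'))\cup Y'.$$

Fix an optimal solution, and call a point set *rainbow* if its points lie in pairwise different optimal clusters. Every CL set is rainbow, and a rainbow set has at most $k$ points.

The center sets produced by swaps are also rainbow. We may therefore treat each of them as an additional CL set, which stands in for all the input sets it once served.

> **Algorithm 1: One-pass CL $k$-center.**
> **Input:** a stream of CL sets, $k$ and $r$.
> 1. Set $C\leftarrow\emptyset$ and the archive $\mathcal A\leftarrow\emptyset$.
> 2. For each arriving $Y$ with $Y\not\to_{2r}C$:
>    - (a) Set $C\leftarrow\mathrm{Swap}(C,Y)$ and add $C$ to $\mathcal A$.
>    - (b) While some $D\in\mathcal A$ has $D\not\to_{2r}C$, set $C\leftarrow\mathrm{Swap}(C,D)$.
>    - (c) Add $C$ to $\mathcal A$, unless it is already there.
> 3. Return $C$.
>
> The algorithm aborts as soon as $|C|>k$.

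### B. Correctness of Alg. 1

**Theorem 1.** *Alg. 1 stores $O(k^2)$ points and runs in time $O(nk^2+k^5)$. It does not abort if $r\ge r^*$. Whenever it does not abort, it returns at most $k$ centers of cost at most $4r$.*

We use the following form of the exchange argument in [6].

**Lemma 1.** *Suppose $Y\not\to_{2r}C$, and let $C^+=\mathrm{Swap}(C,Y)$. Then $|C^+|>|C|$ and $Y\to_{2r}C^+$. If $r\ge r^*$ and both $Y$ and $C$ are rainbow, then so is $C^+$.*

*Proof.* Since $Y'\cap C\subseteq N(Y')$, the union defining $C^+$ is disjoint, and $|C^+|>|C|$.

The set $Y\setminus Y'$ can be matched into $C\setminus N(Y')$ within distance $2r$. Otherwise a Hall violator there could be added to $Y'$, contradicting maximality. Mapping $Y'$ to itself then gives $Y\to_{2r}C^+$.

Each point of $Y'$ is more than $2r$ from each point of $C\setminus N(Y')$, whereas optimal clusters have diameter at most $2r^*$. This proves the last claim. ∎

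*Proof of Thm. 1.* If $r\ge r^*$, Lem. 1 and induction show that every value of $C$ is rainbow, so the algorithm does not abort.

After each input set is processed, every set $Y$ seen so far has $Y\to_{2r}D$ for some $D\in\mathcal A$. Indeed, either $Y$ was matched to the current $C$, which is archived, or Step 2(a) archived a suitable set. Step 2(b) ensures that $D\to_{2r}C$ for all $D\in\mathcal A$. By (1), the cost of $C$ is at most $4r$.

Each swap increases $|C|$, so the archived sets have distinct sizes, all at most $k$. Testing an input set $Y$ by augmenting paths takes $O(|Y|k^2)$ time. Step 2(b) makes $O(k^2)$ tests in total, each in time $O(k^3)$. ∎

The standard merge-and-reduce scheme [15] lowers the memory further.

**Corollary 1.** *For each integer $t\ge1$, Thm. 1 holds with cost $(2t+2)r$ and $O(tk^{1+1/t})$ stored points, in polynomial time.*

*Proof.* Let $b=\lceil k^{1/t}\rceil$. Divide the archive into levels $1,\dots,t$, with new sets entering level 1. After Step 2(c), go through $\ell=1,\dots,t-1$. If level $\ell$ has at least $b$ sets, delete them and put $C$ in level $\ell+1$.

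At that moment every deleted set $D$ has $D\to_{2r}C$, and $C$ remains archived. By (1), every past input set $Y$ therefore has $Y\to_{2\ell r}D$ for some $\ell$ and some $D$ in level $\ell$. The cost is at most $(2t+2)r$. Level $t$ receives at most $k/b^{t-1}\le b$ sets, and every other level holds at most $b+1$. ∎

### C. Recovering Ratio 2 with More Resources

Swaps can be avoided by following every guess about which point starts a new cluster. Similar branching is used for Euclidean $k$-center in [16].

**Theorem 2.** *If CL sets have size at most $q$, there is a one-pass algorithm that stores $O(kq^k)$ points and does not abort for $r\ge r^*$. Whenever it does not abort, it returns at most $k$ centers of cost at most $2r$.*

*Proof.* Maintain a list of center sets, initially $\{\emptyset\}$. When $Y$ arrives, repeat the following while some listed $C$ has $Y\not\to_{2r}C$. Delete $C$ and, if $|C|<k$, insert $C\cup\{y\}$ for every $y\in Y\setminus C$. Abort if the list becomes empty, and otherwise return any listed set at the end.

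Sets only grow, so every surviving set serves all past CL sets within $2r$. The listed sets are leaves of a tree with depth at most $k$ and at most $q$ children per node.

For $r\ge r^*$, the list always contains a rainbow set. Indeed, suppose $C$ is rainbow and $Y\not\to_{2r}C$. Some $y\in Y$ lies in an optimal cluster missed by $C$, since otherwise matching within clusters would give $Y\to_{2r}C$. Then $|C|<k$ and $C\cup\{y\}$ is rainbow. ∎

Extra clusters offer another way to ratio 2.

**Proposition 1.** *If two clusters may share a center, then for $r\ge r^*$ one pass with $2k$ stored points gives at most $4k$ clusters of radius at most $2r$.*

*Proof.* Maintain a set $C$ whose points may each be used twice. While the current $Y$ cannot be served within $2r$, Hall's theorem gives $Y'\subseteq Y$ with $|Y'|>2|N(Y')|$. Add $Y'$ to $C$. At most $|N(Y')|$ points of $Y'$ lie in optimal clusters that $C$ already met. Hence the number of clusters met grows by more than $|Y'|/2$, and $|C|\le2k$ throughout. ∎

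## III. Optimality of Ratio 4

**Theorem 3.** *For every sufficiently large $k$ there is a metric space with nonzero distances in $\{1,2,3,4\}$, whose points have $O(k)$-bit names, with the following property. Suppose a randomized one-pass algorithm, on each stream of $2^{O(k)}$ points from this space, outputs with probability at least $1/2$ at most $1.001k$ input points of cost less than $4r^*$. Then it uses $2^{\Omega(k)}$ bits of memory. This remains true if centers may be repeated.*

The construction hides three things.

1. A few *probes* force the algorithm to keep almost all of its early centers in place.
2. Some optimal centers, called *true hubs*, are hidden among decoys, so the algorithm cannot output them.
3. One family of CL sets needs either an additional center at a hidden position or the relocation of many early centers.

### A. Streams with Hidden Table Entries

For $s=1,2,3$, let $F_s$ be a table of $N$ independent entries, each uniform on a finite set $\Omega_s$. Let $j_1,j_2,j_3$ be uniform in $[N]$, with all tables and indices independent.

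We use streams with four phases. Phase $s\le3$ depends only on $F_s$ and $j_1,\dots,j_{s-1}$. Phase 4 depends only on $j_1,j_2,j_3$. Thus each table has passed before its relevant index appears.

The next lemma is the usual information argument for the INDEX problem [17], applied along a chain of players as in [18].

**Lemma 2.** *Let a deterministic algorithm with $S$ bits of memory output $W$ on such a stream. Let $Q\subseteq\Omega_s$ be determined by $(W,j_1,j_2,j_3)$ and always satisfy $|Q|\le\rho|\Omega_s|$. Then*
$$\Pr[F_s(j_s)\in Q]\le\rho+\sqrt{S/(2N)}.$$

*Proof.* Fix all tables and indices except $F_s$ and $j_s$. The memory state $M$ after phase $s$ is a function of $F_s$, and $Q$ is a function of $(M,j_s)$. The entries of $F_s$ are independent, and $j_s$ is independent of $(F_s,M)$. Hence
$$I\big(F_s(j_s);M,j_s\big)=\frac1N\sum_{a=1}^N I\big(F_s(a);M\big)\le\frac{I(F_s;M)}N\le\frac SN.$$
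By Pinsker's inequality, the joint law of $F_s(j_s)$ and $(M,j_s)$ is within total variation distance $\sqrt{S/(2N)}$ of the product of its marginals. Under that product, the event has probability at most $\rho$. ∎

### B. The Hard Instance

Put $w=\lfloor(k-241)/5\rfloor$. By the Gilbert–Varshamov bound, there is a code $\mathcal K\subseteq\{0,1\}^w$ of size $N\ge2^{w/6}$ whose words pairwise differ in more than $w/4$ positions. We identify $\mathcal K$ with $[N]$.

Let $V$ be a set of $4w$ *nodes*, partitioned into $2w$ two-element *locations* $\lambda(m,\beta)$, where $m\in[w]$ and $\beta\in\{0,1\}$.

**The metric.** Define a graph with the following vertices. Here $a,j,i\in[N]$, $v\in V$, and $\lambda$ is a location. Each vertex has a *support* in $V$.

| Type | Vertex | Further parameters | Support |
|---|---|---|---|
| probe | $x(v,a)$ | | $\{v\}$ |
| hub | $h(v,j,i,\theta)$ | tag $\theta\in[20]$ | $\{v\}$ |
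| link | $\ell(f,j,i,\sigma,I)$ | $f\subseteq V$ of size 1 or 2, $\sigma\in\mathcal K$, $I\subseteq[w]$ | $f$ |
| pin | $e(\lambda,j,i)$ | | $\lambda$ |
| tail | $z(\lambda,j,i)$ | | $\lambda$ |

We call $j$ and $i$ the first and second *indices* of a vertex other than a probe. The edges join:

1. $x(v,a)$ and $h(v,j,i,\theta)$, whenever $a\ne j$;
2. any two hubs with the same node and the same first index;
3. $\ell(f,j,i,\sigma,I)$ and $h(v,j,i,\theta)$, whenever $v\in f$;
4. any two links with the same support and the same two indices;
5. $e(\lambda,j,i)$ and each of $z(\lambda,j,i)$ and $\ell(\lambda,j,i,\sigma,I)$.

Let $d$ be the minimum of 4 and the graph distance. This metric depends only on $k$.

**The CL sets.** Given $j$, $i$, $\sigma\in\mathcal K$ and a nonempty $I\subseteq[w]$, list the nodes of the locations $\lambda(m,\sigma_m)$, $m\in I$, as $v_1,\dots,v_{2|I|}$. The two nodes of each location are listed consecutively. Let $Y(\sigma,I)$ consist of the $2|I|+1$ links $\ell(f,j,i,\sigma,I)$ with supports
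$$\{v_1\},\ \{v_1,v_2\},\ \{v_2,v_3\},\ \dots,\ \{v_{2|I|-1},v_{2|I|}\},\ \{v_{2|I|}\}.\tag{2}$$
These sets are pairwise disjoint and have size at most $k$. Each has one more point than it has nodes.

**The stream.** Write $(F_1,F_2,F_3)=(G,T,U)$ and $(j_1,j_2,j_3)=(j,i,\tau)$, with $\tau\in\mathcal K$. An entry of $G$ is a 240-element subset of $V$, an entry of $T$ is a tag, and an entry of $U$ is a position in $[w]$. The phases are as follows.

1. The probes $x(v,a)$, for all $a$ and all $v\in G(a)$.
2. The hubs $h(v,j,a,T(a))$, for all $v$ and $a$.
3. The CL sets $Y(\sigma,I)$, for all $\sigma\in\mathcal K$ and all $I$ with $U(\sigma)\in I$ and $|I|\ge3w/4$.
4. The pin and tail with indices $(j,i)$ at $\lambda(m,1-\tau_m)$, for all $m\in[w]$.

Points outside phase 3 are unconstrained. The stream has $2^{O(k)}$ points and the form required in Sec. III-A. We call $h(v,j,i,T(i))$ the *true hub* of $v$.

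### C. Correctness Proof and Memory Analysis

**Lemma 3.** *Every such stream has $r^*=1$.*

*Proof.* There are more than $k$ distinct points, so $r^*\ge1$. Open the following centers:

- the $4w$ true hubs;
- the $w$ pins;
- the 240 probes $x(v,j)$ with $v\in G(j)$;
- the link of $Y(\tau,[w])$ with support $\lambda(m^*,\tau_{m^*})$, where $m^*=U(\tau)$.

This uses $5w+241\le k$ centers. Every other probe or hub is adjacent to a true hub, and every tail is adjacent to its pin.

Consider a CL set $Y(\sigma,I)$. If $\sigma\ne\tau$, the two words differ in more than $w/4$ positions, so they differ at some $m\in I$. The link with support $\lambda(m,\sigma_m)$ is then adjacent to an open pin. If $\sigma=\tau$, then $m^*\in I$, and the link with support $\lambda(m^*,\tau_{m^*})$ is within distance 1 of the open link.

In either case, one link in the list (2) is served without a hub. Assign each earlier link to the true hub of its last node, and each later link to the true hub of its first node. These hubs are distinct. ∎

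**Lemma 4.** *Let $c\in P$.*

1. *If $d(c,x(v,j))\le3$, then $c$ is a probe or hub of $v$.*
2. *If $d(c,z(\lambda,j,i))\le3$, then $c$ is a true hub, or a link, pin or tail with support $\lambda$.*
3. *If $c$ is within 3 of a link in $P$ with support $f$, then $c$ is a true hub or its support meets $f$.*

*Proof.* (1) The neighbors of $x(v,j)$ are hubs of $v$ with first index different from $j$. Within two more steps one reaches only probes of $v$, hubs of $v$, and non-probe vertices with first index different from $j$. The last kind does not occur in $P$.

(2) The first step reaches the pin, and the second reaches links with support $\lambda$. The only new vertices in the third step are hubs with indices $(j,i)$. Those in $P$ are true hubs.

(3) Every vertex within two steps has support meeting $f$, and every link among them has indices $(j,i)$. The only step that can lose a node of the support goes from a link to a hub with the same indices. Hence a vertex at distance 3 whose support misses $f$ is a hub with indices $(j,i)$. If it lies in $P$, it is a true hub. ∎

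Let $W$ be the output, with repeated centers counted separately. Let $A$ be the set of nodes that have a probe or hub in $W$. Let $B$ be the set of positions $m$ for which at least one of the following holds:

- $\lambda(m,\tau_m)$ meets the support of a link, pin or tail in $W$;
- some node of $\lambda(m,\tau_m)$ has at least two centers in $W$ among its probes and hubs.

Both $A$ and $B$ are determined by $W$ and $\tau$.

**Lemma 5.** *Suppose $W\subseteq P$ has cost less than 4 and contains no true hub. Then:*

1. *$G(j)\subseteq A$;*
2. *$|B|\le2(|W|-|A|-w)$;*
3. *if $|B|\le w/4$, then $U(\tau)\in B$.*

*Proof.* Claim (1) follows from Lem. 4(1).

For (2), mark one probe or hub in $W$ for each node of $A$. For each $m$, also mark a link, pin or tail in $W$ with support $\lambda(m,1-\tau_m)$, which exists by Lem. 4(2). This marks $|A|+w$ centers. If $m\in B$, then the support of an unmarked center meets $\lambda(m,\tau_m)$. Each support meets at most two locations, which proves (2).

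For (3), suppose $|B|\le w/4$ and $U(\tau)\notin B$. With $I=[w]\setminus B$, the set $Y(\tau,I)$ occurs in the stream. By Lem. 4(3), its $2|I|+1$ points need distinct centers whose supports meet its $2|I|$ nodes. By the definition of $B$, all such centers are probes or hubs, with at most one per node. This is a contradiction. ∎

*Proof of Thm. 3.* By averaging, fix the algorithm's random bits so that it succeeds with probability at least $1/2$ on our distribution. Consider three events.

- $E_1$: $|V\setminus A|\ge w/20$ and $G(j)\subseteq A$.
- $E_2$: the first hub in $W$ with indices $(j,i)$ exists and has tag $T(i)$.
- $E_3$: $|B|\le w/8$ and $U(\tau)\in B$.

We claim that success implies one of them. If $W$ contains a true hub, then $E_2$ holds, because every hub in $P$ with indices $(j,i)$ has tag $T(i)$. Otherwise Lem. 5 applies. If $|V\setminus A|\ge w/20$, it gives $E_1$. In the remaining case, $|A|>4w-w/20$ and $k\le5w+245$, so
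$$|B|\le2\,(1.001k-5w+w/20)\le0.11w+492\le w/8$$
for large $k$. Lem. 5(3) then gives $E_3$.

Each event has the form in Lem. 2, taking $Q=\emptyset$ when its condition on the output fails. The respective densities are at most
$$(1-1/80)^{240}<1/20,\qquad 1/20,\qquad 1/8.$$
Therefore
$$\frac12\le\frac9{40}+3\sqrt{S/(2N)},\tag{3}$$
which gives $S\ge N/60=2^{\Omega(k)}$. ∎

### D. Disjoint CL Pairs

The preceding instance uses CL sets of size $\Theta(k)$. Large sets are not needed to rule out ratio 2.

**Theorem 4.** *For every sufficiently large $k$, a one-pass algorithm that outputs at most $k$ centers of cost less than $3r^*$ with probability at least $1/2$ needs $2^{\Omega(\sqrt k)}$ bits, even if all CL sets have size at most two. On the hard streams, points have $O(\log n)$-bit names and the bound is $\Omega(n/\log n)$.*

*Proof.* Choose the largest integer $w$ for which
$$k_0=2Rw+360w+1\le k,\qquad\text{where } R=20000w.$$
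Let $N=2^w$ and identify $[N]$ with $\{0,1\}^w$. A *gadget* is a pair $g=(b,m)$ with *row* $b\in[R]$ and position $m\in[w]$.

**The metric.** For all gadgets $g=(b,m)$, bits $\beta$ and $a,j,i,\sigma\in[N]$, take the following vertices and edges:

- $x(g,a)$ is joined to $h(g,j)$ if $a\ne j$;
- $h(g,j)$ is joined to $p(g,\beta,j,a)$;
- $p(g,\beta,j,a)$ is joined to $e(g,\beta,j,i)$ if $a\ne i$;
- $e(g,\beta,j,i)$ is joined to $z(g,\beta,j,i)$;
- $e(g,\sigma_m,j,i)$ is joined to $y(b,\sigma,j,i)$.

Add $k-k_0$ isolated vertices, and truncate graph distances at 3.

**The stream.** The indices are again $(j,i,\tau)$. Entries of $G$ and $T$ are sets of $180w$ gadgets, and entries of $U$ are rows. The phases are as follows.

1. The points $x(g,a)$ for all $a$ and $g\in G(a)$.
2. All points $h(g,j)$, and the CL pairs $\{p(g,0,j,a),p(g,1,j,a)\}$ for all $a$ and $g\in T(a)$.
3. The points $y(U(\sigma),\sigma,j,i)$ for all $\sigma$.
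4. The points $e(g,1-\tau_m,j,i)$ and $z(g,1-\tau_m,j,i)$ for all $g=(b,m)$, and the isolated vertices.

**The optimum is 1.** Open all input points of types $h$ and $e$, and all isolated vertices. Also open $x(g,j)$ for $g\in G(j)$, $p(g,0,j,i)$ for $g\in T(i)$, and $y(U(\tau),\tau,j,i)$. These are $k$ centers.

A pair with $a\ne i$ uses the $e$-point and the $h$-point of its gadget. A pair with $a=i$ uses its own open point and the $h$-point. Every $y$-point with $\sigma\ne\tau$ is adjacent to an open $e$-point. All remaining points are within 1 of a center.

**Solutions of cost at most 2.** Following two edges in the graph shows which input points can serve the following points.

| Point | Possible centers |
|---|---|
| $x(g,j)$ | $x$-points of $g$ |
| $p(g,\beta,j,i)$ | $x$-, $h$- and $p$-points of $g$ |
| $z(g,1-\tau_m,j,i)$ | $e$- and $z$-points of $g$, $p$-points of $g$ with bit $1-\tau_m$, $y$-points of its row |
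| $y(b,\tau,j,i)$ | $y$-points of row $b$, $p$-points of gadgets $(b,m)$ with bit $\tau_m$ |

Let $W$ be a successful output. Let $A_1$ be the set of gadgets with an $x$-point in $W$. Let $A_2$ be the set of gadgets with at least two centers among their $x$-, $h$- and $p$-points. The first two lines of the table give $G(j)\subseteq A_1$ and $T(i)\subseteq A_2$.

Call a row *clean* if all its gadgets lie in $A_1\cap A_2$ and it contains exactly $2w$ centers. A clean row has no center of type $e$, $z$ or $y$. By the third line, each of its gadgets has exactly an $x$-point and a $p$-point with bit $1-\tau_m$. By the fourth line, row $U(\tau)$ cannot be clean.

Suppose $u$ gadgets lie outside $A_1\cap A_2$. At most $u$ rows contain such a gadget. The isolated vertices must be centers, so at most $k_0-2(Rw-u)$ other rows contain a surplus center. Thus at most $3u+360w+1$ rows are not clean. If each of $A_1$ and $A_2$ misses fewer than $R/60$ gadgets, this number is at most $R/10+360w+1\le R/8$.

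Success therefore implies one of three events:

- $A_1$ misses at least $R/60$ gadgets and contains $G(j)$;
- $A_2$ misses at least $R/60$ gadgets and contains $T(i)$;
- at most $R/8$ rows are not clean, and $U(\tau)$ is one of them.

In Lem. 2, the first two have density at most $(1-1/(60w))^{180w}<1/20$, and the third has density at most $1/8$. After fixing the random bits, (3) holds again, so $S\ge2^w/60$. Finally, $w=\Theta(\sqrt k)$ and $n=\Theta(w2^w)$. ∎

## IV. Whole Algorithm for ML/CL $k$-Center

### A. ML/CL $k$-Center with $r^*$

An ML set must be assigned to a single center. We now regard the members of a CL set as ML sets, with an ordinary point being an ML set of size one. Each ML set belongs to one CL set and arrives with it. In other words, the CL sets remain disjoint after the ML sets are contracted.

As in [6], measure the distance from an ML set $X$ to a center $c$ by $\max_{p\in X}d(p,c)$. Choose a representative $\bar x\in X$, and abort if $X$ is farther than $2r$ from $\bar x$. This never happens for $r\ge r^*$. Whenever an algorithm would open $X$, it opens $\bar x$.

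The proofs in Sec. II carry over because of three facts:

1. If $r\ge r^*$ and $X$ is farther than $2r$ from $c$, then $\bar x$ and $c$ lie in different optimal clusters.
2. The set $X$ can be served by $\bar x$ within $2r$.
3. If $X$ is within $\eta$ of $c$ and $d(c,c')\le\eta'$, then $X$ is within $\eta+\eta'$ of $c'$.

The first two give Lem. 1 and the invariant of Thm. 2, and the third gives (1). All retained sets consist of ordinary points, so the memory bounds are unchanged.

### B. Dealing with $r^*$

Assume that all nonzero distances lie in a known interval $[1,\Delta]$, where $\Delta\ge2$, and let $0<\epsilon\le1$.

**Theorem 5.** *ML/CL $k$-center admits deterministic one-pass algorithms with the following guarantees:*

1. *ratio $4+\epsilon$, polynomial time, and $O(k^2\epsilon^{-1}\log\Delta)$ stored points;*
2. *ratio $2+\epsilon$ and $O(kq^k\epsilon^{-1}\log\Delta)$ stored points, where $q\le k$ bounds the number of members of a CL set.*

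*For every fixed $\alpha<4$, no one-pass $\alpha$-approximation has memory polynomial in $k$, $\log n$ and $\log\Delta$.*

*Proof.* Run the algorithm of Thm. 1 or Thm. 2 in parallel for $r=0$ and for every power of $1+\epsilon/4$ in $[1,(1+\epsilon/4)\Delta]$. Since $r^*$ is a distance between input points, some threshold lies in $[r^*,(1+\epsilon/4)r^*]$, and that run does not abort. Return the output for the smallest threshold whose run does not abort.

The last claim follows from Thm. 3, whose instances have $\Delta=4$, $\log n=O(k)$ and $O(k)$-bit points. ∎

## V. Conclusion

Disjoint CL sets leave the offline approximability of $k$-center unchanged, but they double its optimal one-pass ratio. Archiving earlier center sets limits the drift caused by RDS exchanges and gives ratio $4+\epsilon$. Any ratio below 4 requires memory exponential in $k$. With memory $2^{O(k\log k)}$ per threshold, the ratio returns to $2+\epsilon$.

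## Limitation and Future Work

**Small CL sets.** For pairs, we only place the polynomial-memory threshold between 3 and 4.

**Memory and passes.** We do not determine whether the exponent for ratios between 2 and 4 is $k$ or $k\log k$. We also leave open how many passes are needed for ratio $2+\epsilon$ with polynomial memory.

**Geometric data.** The lower bounds concern general metrics. Better ratios may be possible in Euclidean space.
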